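# The Spare-Capacity Threshold for Caching with Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under delayed hits, the latency of a cache depends on the fetches started by its own earlier misses. Recent regret guarantees therefore use an action-independent surrogate in place of the true optimum. We determine how well the true optimum can be approximated in polynomial time, and how the answer changes with spare capacity. Let $K$ be the capacity and $Z$ the fetch latency. Without spare capacity, ratio $O(Z)$ is achievable and ratio $Z^{1-\varepsilon}$ is NP-hard, already for $K=1$. With spare capacity there is a threshold. For $\ln Z\le K\le Z^{\delta}$, ratio $Z^{1-\varepsilon}$ remains NP-hard with $c\sqrt{K\ln Z}$ spare slots, where $c,\delta>0$ depend only on $\varepsilon$. With $O(\sqrt{K\ln Z})$ spare slots, a deterministic algorithm attains ratio $1+1/Z$ on every horizon, and ratio $1$ on horizons polynomial in $Z$. For $K<\ln Z$ the same transition occurs at $\Theta(\ln Z/\ln(e\ln Z/K))$ spare slots, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The lower bounds apply to every efficiently computable benchmark.

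## 1 Introduction

A cache keeps receiving requests while it waits for a missed item. Further requests for that item are *delayed hits*: they start no new fetch, but wait for the rest of the current one [2]. If a fetch lasts $Z$ request slots, one miss can cost anywhere from $Z$ to $Z(Z+1)/2$, and $Z$ can exceed $10^5$ in practice [3]. Belady's rule [4], which solves classical offline caching, no longer minimizes latency.

Earlier work approaches the optimum in three ways. Atre et al. [2] write it as an integer multicommodity flow and round the linear relaxation, with good empirical results but no worst-case guarantee. Competitive analysis gives ratio $\Theta(KZ)$ for deterministic policies [3, 5], and $O(Z\log K)$ for randomized policies in a related model [6]. Jiang, Ma, Li and Wang [1] study regret. Since pending fetches depend on the policy, they score caches by a *shadow* fetch process determined by the trace alone. This score equals the true latency for a cache that never changes, but need not do so otherwise. Their substitution raises a basic question:

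> *How closely can any efficiently computable schedule or benchmark track the true optimal latency, and how much spare cache is needed to close the gap?*

There are three obstacles. First, the *phase* of an item, meaning the timing of its successive fetches, can persist indefinitely, so one eviction can affect latency arbitrarily far ahead. Second, randomized rounding eventually overflows the cache on a long trace, and each overflow disturbs a phase. Third, a lower bound must survive spare slots, which let a schedule hold items and reset their phases.

We show that one slot is enough to repair all disturbed phases, at a cost independent of the horizon. In the other direction, we store the variables of a constraint system in the phases of items in flight, and use more copies than the cache has time to reset. Our contributions are as follows.

- **Phase-blind benchmarks.** Ignoring phases gives a $4(Z+1)$-approximation with no spare slots. A new shadow value lower-bounds every schedule and is achievable with $Z$ spare slots (Propositions 1 and 2).
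- **Near-optimality above the threshold.** For the function $\Lambda$ in Eq. (1), $O(\Lambda(K,Z/\varepsilon))$ spare slots give ratio $1+\varepsilon$ for all $K$, $Z$ and horizons (Theorem 1).
- **Inapproximability below the threshold.** For $K\le Z^\delta$, ratio $Z^{1-\varepsilon}$ is hard even with $c\Lambda(K,Z)$ spare slots (Theorems 2 and 3). Thus the exponent in Proposition 1 is optimal, and so is the order of the spare capacity in Theorem 1 in this range.

## 2 Delayed-Hit Caching Model

A trace is a sequence $r_1,\dots,r_T$. Each slot requests one unit-size item or is idle. We assume $Z\le T$, and the cache starts empty. Proposition 3 removes idle slots from the lower bounds.

**Physical dynamics.** In slot $t$, the fetch started at $t-Z$, if any, *arrives*. The schedule then chooses its cache $\mathcal C_t$ as a subset of $\mathcal C_{t-1}$ together with the arriving item. Finally $r_t$ is served.

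- If $r_t\in\mathcal C_t$, it is a *hit*, with latency $0$.
- If a fetch of $r_t$ started at some $\tau\in(t-Z,t)$, the item is *pending*. The request is a *delayed hit*, with latency $Z-(t-\tau)$.
- Otherwise it is a *miss*. It has latency $Z$ and starts a fetch.

**Comparators.** Let $\mathrm{OPT}_K$ be the least total latency of a schedule with $|\mathcal C_t|\le K$ for all $t$. A schedule is *replacement-only* if it evicts only to make room for an arrival in a full cache, as in [1, 5]. The optimum over these schedules is $\mathrm{OPT}^{\rm rep}_K\ge\mathrm{OPT}_K$. An algorithm with $a$ *spare slots* uses capacity $K+a$ and is compared with $\mathrm{OPT}_K$.

**The threshold.** For $Y\ge2$, let $\Lambda(K,Y)$ be the positive root $a$ of $a\ln(1+a/K)=\ln Y$. Then $\Lambda(K,Y)\ge\sqrt{K\ln Y}$, and

$$\Lambda(K,Y)=\begin{cases}\Theta\big(\sqrt{K\ln Y}\big),&K\ge\ln Y,\\[2pt] \Theta\big(\ln Y/\ln(e\ln Y/K)\big),&K\le\ln Y.\end{cases}\tag{1}$$

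Because $\ln(1+a/K)$ increases with $a$, every $\theta\in(0,1]$ satisfies

$$a\ln(1+a/K)\ge\theta\ln Y\quad\Longrightarrow\quad a\ge\theta\,\Lambda(K,Y).\tag{2}$$

In particular, $\Lambda(K,Y^c)\le c\Lambda(K,Y)$ for $c\ge1$.

### 2.1 What Phase-Blind Benchmarks Achieve

Two guarantees follow from interval packing, without tracking phases.

**Proposition 1.** *A replacement-only schedule with capacity $K$ and latency at most $4(Z+1)\mathrm{OPT}_K$ can be computed in polynomial time.*

The proof is in Appendix C.1. It approximates the least possible number of fetches within a constant factor.

For a request $t$, let $t^-$ be the previous request for the same item, with $t^-=0$ if there is none. Call $t$ a *head* if it is the item's first request or $t-t^->Z$. Its weight is

$$w_t=\sum_{s\in[t,t+Z):\ r_s=r_t}\big(Z-(s-t)\big).$$

A *selection* is a set of heads, none a first request, whose intervals $I_t=(t^-+Z,t]$ cover each slot at most $K$ times. The *head shadow value* $W_K$ is the minimum, over selections, of the total weight of unselected heads.

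**Proposition 2.** *We have $\mathrm{OPT}^{\rm rep}_{K+Z}\le W_K\le\mathrm{OPT}_K$. Both $W_K$ and a schedule witnessing the first inequality can be computed in polynomial time.*

The proof is in Appendix C.2. Keeping the last $Z$ requested items in spare slots is an idea of Manohar and Williams [3].

**Remark 1 (The remaining gap).** These propositions give ratio $O(Z)$ with no spare slots and ratio $1$ with $Z$ of them. Sections 3 and 4 locate the transition, which can occur far below $Z$.

## 3 Above the Threshold

### 3.1 Plans and Their Relaxation

Just before a slot's request is served, each item is cached, pending with one of $Z-1$ residual times, or *free* (neither cached nor pending). A *plan* for an item is a sequence of its states consistent with the dynamics, ignoring capacity. Plans are paths in a layered graph with $Z+1$ states per slot, and latency is additive along a path.

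Following [2], we relax the problem by choosing a distribution over plans for each item. If $x_{i,t}$ is the probability that item $i$ is cached in slot $t$, we require

$$\sum_i x_{i,t}\le K\qquad\text{for all }t.\tag{3}$$

Minimizing expected latency is a polynomial-size linear program, with one unit flow per item. Its value satisfies $\mathrm{LP}_K\le\mathrm{OPT}_K$.

### 3.2 Round-and-Repair

The algorithm samples one plan per item and follows the plans whenever there is room. At any time an item is *faithful* (it is following its plan), *lost* (it is uncached and awaits repair), or *parked* (it occupies the single repair slot).

**Algorithm 1: Round-and-Repair**

> **Input:** an optimal solution of the relaxation and an integer $M\ge K$.
>
> Sample the plans independently and declare all items faithful. In each slot $t$, before serving $r_t$:
>
> 1. Perform the planned admissions and evictions of faithful items.
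> 2. If the arriving item is lost and no item is parked, admit it and park it.
> 3. If the parked item is not pending in its plan, declare it faithful. Keep it if its plan caches it, and evict it otherwise.
> 4. While more than $M$ faithful items are cached, *expel* the one with least $x_{i,t}$: evict it and declare it lost.

The algorithm uses capacity $M+1$. Step 3 restores a phase by holding the item until its planned fetch would have arrived. Step 4 evicts only items whose absence the relaxation already partly pays for.

### 3.3 Latency Guarantee

**Theorem 1 (Near-optimal latency).** *For all $K$, $Z$, $T$ and $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm computes a schedule with latency at most $(1+\varepsilon)\mathrm{OPT}_K$ and capacity*

$$K+\min\big\{Z,\ \lceil16\Lambda(K,Z/\varepsilon)\rceil+1\big\}.$$

The proof is in Appendix D.

**Remark 2 (Horizon and exactness).** For any constant $k$, Eq. (2) shows that $O(\Lambda(K,Z))$ spare slots give ratio $1+Z^{-k}$, however long the trace is. A union bound over slots would instead make the spare capacity grow with $T$. Latencies are integers and $\mathrm{OPT}_K\le ZT$, so $\varepsilon=1/(2ZT)$ gives latency at most $\mathrm{OPT}_K$. When $T\le Z^{O(1)}$, this still takes only $O(\Lambda(K,Z))$ spare slots.

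## 4 Below the Threshold

### 4.1 Load Systems and Phase Tracks

A *load system* has variables $[n]$, labels $[q]$ and tests $E_1,\dots,E_m\subseteq[n]\times[q]$. Each test contains at most one pair per variable. Its size is $S=\max\{n,q,m,2\}$, and its value is

$$\mathrm{val}=\min_{\lambda:[n]\to[q]}\ \max_k\ \big|\{v:(v,\lambda(v))\in E_k\}\big|.$$

The inner cardinality is the *load* of $\lambda$ on $E_k$.

We represent a variable by an item that is almost always in flight. Its fetches follow one of $q+1$ interleaved *tracks*, and the track is its label. A test asks certain tracks to occupy the cache briefly at the same moment. An item that declines falls by one track, and an item that falls to track $0$ misses a final burst of requests. Climbing back requires a long stay in the cache.

**Theorem 2 (Simulation by phases).** *There is a universal constant $\kappa\ge1$ with the following property. Given a load system and a power of two $Z\ge S^\kappa$, one can construct in time polynomial in $Z$ a trace of length at most $S^\kappa Z$ such that, for all $1\le K\le n$,*

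$$\mathrm{val}\le K\ \Rightarrow\ \mathrm{OPT}^{\rm rep}_K\le S^\kappa Z,\qquad\quad \mathrm{val}>K\ \Rightarrow\ \mathrm{OPT}_K\ge Z^2/S^\kappa.$$

The proof is in Appendix E.1.

### 4.2 Hardness Analysis

**Theorem 3 (Inapproximability with spare slots).** *For every $\varepsilon\in(0,1)$ there are $c,\delta>0$ such that the following holds. Let $K=K(Z)$ be polynomial-time computable with $1\le K\le Z^\delta$, and let $a=\lfloor c\Lambda(K,Z)\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm distinguishes*

$$\mathrm{OPT}^{\rm rep}_K\le Z^{1+\varepsilon/3}\qquad\text{from}\qquad\mathrm{OPT}_{K+a}\ge Z^{2-\varepsilon/3}\tag{4}$$

*on traces of length at most $Z^2$. The distinction is NP-hard if $K\ge\ln Z$ for all large $Z$. It is also NP-hard when $K\ge1$ and $a\ge0$ are arbitrary constants.*

The proof is in Appendices E.2 and E.3.

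**Remark 3 (Tightness).** Theorem 3 rules out ratio $Z^{1-\varepsilon}$ with $c\Lambda(K,Z)$ spare slots, for both general and replacement-only schedules. On the same traces, Theorem 1 attains ratio $1$ with $O(\Lambda(K,Z))$ spare slots. A constant factor in spare capacity therefore changes the best efficient ratio from nearly $Z$ to $1$.

**Remark 4 (Consequence for shadow benchmarks).** Under the same assumptions, no polynomial-time computable quantity $V$ satisfies $\mathrm{OPT}_{K+a}/Z^{1-\varepsilon}\le V\le\mathrm{OPT}^{\rm rep}_K$ on all traces, since $V$ would decide Eq. (4). No efficiently optimizable refinement of the shadow loss in [1] can therefore track the true optimum below the threshold, even with perfect knowledge of future requests.

The gap persists for large caches, long horizons and traces with no idle slots.

**Proposition 3.** *In the setting of Theorem 2, let $Q\ge0$ and $k\ge(Q+1)Z$ be integers. One can construct in time polynomial in $k$ a trace with no idle slots such that, for all $1\le K\le n$,*

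$$\mathrm{val}\le K\ \Rightarrow\ \mathrm{OPT}^{\rm rep}_{K+Q+1}\le2kS^\kappa Z,\qquad\quad\mathrm{val}>K\ \Rightarrow\ \mathrm{OPT}_{K+Q}\ge kZ^2/S^\kappa.$$

The proof is in Appendix E.4. Apply it to the systems behind Theorem 3 with $K=\lfloor Z^\delta\rfloor$. For every larger capacity that is polynomial in $Z$, ratio $Z^{1-\varepsilon}$ is then NP-hard even with $Z^{\Omega(1)}$ spare slots.

## 5 Conclusion

The optimal delayed-hit latency can be approximated within $O(Z)$, and no smaller exponent is possible unless $\mathrm P=\mathrm{NP}$. For $K\le Z^\delta$, under the assumptions of Theorem 3, this remains true up to $c\Lambda(K,Z)$ spare slots. A constant factor more makes near-optimal schedules efficiently computable on every horizon.

## References

[1] B. Jiang, C. Ma, Q. Li, and D. Wang. No-regret caching with delayed hits. *NeurIPS*, 2026.

[2] N. Atre, J. Sherry, W. Wang, and D. S. Berger. Caching with delayed hits. *SIGCOMM*, 2020.

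[3] P. Manohar and J. Williams. Lower bounds for caching with delayed hits. arXiv:2006.00376, 2020.

[4] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.

[5] K. Gurushankar, N. G. Singer, and B. Subercaseaux. Latency guarantees for caching with delayed hits. *INFOCOM*, 2025.

[6] H. Tan et al. Asymptotically tight approximation for online file caching with delayed hits and bypassing. *IEEE Transactions on Networking*, 2025.

[7] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 1987.

[8] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS*, 1988.

[9] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[10] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

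[11] B. Berger. The fourth moment method. *SIAM Journal on Computing*, 1997.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[13] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[14] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854, 2021.

[15] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 2004.

[16] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. *STOC*, 2007.

[17] E. M. Arkin and E. B. Silverberg. Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics*, 1987.

[18] A. Gupta, A. Kumar, and D. Panigrahi. Caching with time windows and delays. *SIAM Journal on Computing*, 2022.

[19] D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.

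## A Table of Notation

| Symbol | Description |
|---|---|
| $K,Z,T,a$ | Capacity, fetch latency, horizon, spare slots |
| $\mathrm{OPT}_K,\ \mathrm{OPT}^{\rm rep}_K$ | Optimal latency of general and replacement-only schedules |
| $W_K,\ \mathrm{LP}_K$ | Head shadow value and value of the relaxation |
| $\Lambda(K,Y)$ | Positive root of $a\ln(1+a/K)=\ln Y$ |
| $t^-$ | Previous request for item $r_t$ |
| $x_{i,t}$ | Probability that item $i$'s plan caches it in slot $t$ |
| $n,q,m,S$ | Variables, labels, tests and size of a load system |

## B Related Work

**Caching with delayed hits.** The closest offline work is the flow formulation of [2]. Manohar and Williams [3] show that an extra hit can increase total latency by shifting a fetch, which is the local effect behind our tracks. We know of no published inapproximability result for this problem. Paging with delay [18] is a different model, in which the algorithm chooses when to serve waiting requests.

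**Rounding.** Independent rounding and its derandomization by conditional expectations come from [7, 8]. Theorem 1 adds phase repair and a charging argument that removes the dependence on $T$.

**Hardness of load minimization.** Lemma 1 adapts the discrepancy amplification of Charikar, Newman and Nikolov [9], using the fourth moment method [11] and separate signs for groups of copies. Lemma 2 uses tests made of mutually exclusive choices, as in hardness proofs for vector scheduling and congestion [14–16]. The main new ingredient in the lower bound is Theorem 2.

## C Phase-Blind Benchmarks

A maximum-weight family of intervals covering each point at most $K$ times can be found in polynomial time [17].

Both proofs specify *targets* for each slot, no more numerous than the capacity. To *follow the targets*, admit an arriving item exactly when it is a target, and evict a non-target if the cache is full. A cached non-target exists because the arriving target is not yet cached. This schedule is replacement-only and never evicts a current target.

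### C.1 Proof of Proposition 1

Divide time into blocks of $Z$ slots. A *visit* is a pair $(i,b)$ such that item $i$ is requested in block $b$. If the previous visit of $i$ is $(i,b')$, the *span* of $(i,b)$ consists of blocks $b'+1,\dots,b$. Select as many non-first visits as possible, with each block in at most $K$ selected spans. Let $F$ be the number of unselected visits, including first visits.

**Upper bound.** Make each item a target throughout its selected spans, and follow the targets. In a maximal run of blocks where $i$ is a target, at most one fetch of $i$ starts, because an arrival within the run is kept. Each run immediately follows a distinct unselected visit, so there are at most $F$ runs. Every other fetch starts in an unselected visit, and a visit contains at most one fetch start. There are thus at most $2F$ fetches, with total latency at most $FZ(Z+1)$.

**Lower bound.** Suppose an optimal schedule starts $f\le\mathrm{OPT}_K/Z$ fetches. Select the non-first visits whose item it caches throughout the span. This is feasible. Each remaining visit either contains a non-hit request, or has an admission or eviction of its item within its span. At most $2f$ visits are of the first kind, since a fetch window meets at most two blocks. At most $2f$ are of the second kind, since one item's spans are disjoint and there are at most $f$ admissions and $f$ evictions. Hence $F\le4\,\mathrm{OPT}_K/Z$. ∎

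### C.2 Proof of Proposition 2

In an optimal schedule, select the heads that are hits. No fetch of $r_t$ arrives during $I_t$, so the item of a selected head $t$ is cached throughout $I_t$. The selection is therefore feasible. An unselected head $t$ cannot be a delayed hit, so it is a miss, and the requests served by its fetch cost exactly $w_t$. Thus $W_K\le\mathrm{OPT}_K$.

Conversely, take a selection attaining $W_K$. An item is a target in slot $s$ if it was requested in $[s-Z,s-1]$, or if $s$ lies in one of its selected intervals. There are at most $K+Z$ targets. Follow them.

Let $t$ be any request other than an unselected head. Its item is a target throughout $(t^-,t]$. After slot $t^-$ that item was cached or being fetched, so at $t$ it is cached or pending. Every miss is therefore an unselected head, and the latency is at most $W_K$. ∎

## D Above the Threshold: Proof of Theorem 1

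Let $a=\lceil16\Lambda(K,Z/\varepsilon)\rceil$. If $a+1\ge Z$, use Proposition 2. Otherwise run Algorithm 1 with $M=K+a$. Since $a\ge\sqrt K$, we have $M+1\le(a+1)^2\le Z^2$.

Append $Z$ idle slots before solving the relaxation, so that every fetch arrives. Let $X_t$ be the number of items cached by their sampled plans in slot $t$. Let $A_t\in\{0,1\}$ indicate a planned admission in slot $t$. Only item $r_{t-Z}$ can be admitted then.

**Step 1: Each expulsion costs at most $2Z^2$.** A faithful item incurs its planned latency, and a parked item incurs none. It remains to count requests for lost items, each of which costs at most $Z$.

An item parked in slot $u$ is released by slot $u+Z-1$, because any planned fetch pending at $u$ arrives by then. Suppose a lost item is requested at $t$. Its real fetch arrives at some $t'\in(t,t+Z]$, while it is still lost. At $t'$ either it is parked, or the repair slot holds an item parked after $t'-Z$. In both cases some parking occurs in $(t-Z,t+Z]$.

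Each parking thus accounts for at most $2Z$ requests for lost items. There are no more parkings than expulsions, which proves the claim.

**Step 2: Few requests are uncertain.** Call request $t$ *uncertain*, and set $U_t=1$, if $x_{r_t,s}\le K/(K+1)$ for some $s\in(t^-,t]$. Otherwise set $U_t=0$. These values do not depend on the sampling.

Suppose a plan leaves $r_t$ uncached at some $s\in(t^-,t]$ but has a hit at $t$. Then a fetch arrives at some $s'\in(s,t]$. It was started by an earlier request for the item, so $s'-Z\le t^-<s'$, and request $t^-$ is not a hit. Every uncertain $t$ therefore satisfies

$$\Pr[t\text{ is not a planned hit}]+\Pr[t^-\text{ is not a planned hit}]\ge\frac1{K+1},$$

where the second term is omitted if $t^-=0$. Each request appears in at most two such inequalities, and a non-hit has latency at least $1$. Summing gives

$$\sum_tU_t\le2(K+1)\,\mathrm{LP}_K.\tag{5}$$

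**Step 3: Counting expulsions.** An expulsion in slot $s$ requires $X_s>M$. By Eq. (3), the expelled item $i$ has $x_{i,s}\le K/(M+1)\le K/(K+1)$. Its first request at or after $s$, if any, is therefore uncertain.

Let $I$ be a maximal interval on which $X_t>M$, and put $A(I)=\sum_{t\in I}A_t$. The interval begins with a planned admission, so $A(I)\ge1$. The plans cache at most $M+A(I)\le(M+1)A(I)$ distinct items during $I$, and only these can be expelled. Between consecutive expulsions of one item within $I$, the item must be fetched again, so it has an uncertain request in $I$. These requests are distinct for distinct pairs of consecutive expulsions.

Together with Step 1, this bounds the real latency by

$$\Phi=\text{total planned latency}+2Z^2\sum_t\mathbf 1\{X_t>M\}\big((M+1)A_t+U_t\big).\tag{6}$$

**Step 4: Expectation.** By the Chernoff bound, a sum of independent Bernoulli variables with mean at most $K$ reaches $K+a$ with probability at most

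$$p=e^{a-(K+a)\ln(1+a/K)}\le e^{-\frac a2\ln(1+a/K)}\le(\varepsilon/Z)^8.$$

The first inequality uses $\ln(1+u)\ge2u/(2+u)$. In particular $\Pr[X_t>M]\le p$.

The variable $A_t$ depends only on the plan of $r_{t-Z}$, and $X_t>M$ requires at least $M$ other plans to cache their items. Independence gives $\mathbb E[A_t\mathbf 1\{X_t>M\}]\le p\,\mathbb EA_t$. Every planned admission follows a planned miss, so $\sum_t\mathbb EA_t\le\mathrm{LP}_K$. By Eq. (5),

$$\mathbb E\Phi\le\big(1+6Z^2(M+1)p\big)\mathrm{LP}_K\le\big(1+6Z^4(\varepsilon/Z)^8\big)\mathrm{LP}_K\le(1+\varepsilon)\mathrm{OPT}_K.$$

**Step 5: Derandomization.** Keep $x$ and $U$ fixed, and choose the plans one item at a time. Each summand in Eq. (6) depends on the current item only through its states at $t-1$ and $t$. The conditional expectation of $\Phi$ is therefore additive along that item's path. Its edge costs involve tail probabilities of sums of independent Bernoulli variables, which dynamic programming computes exactly. Choosing a shortest path does not increase the conditional expectation. Running Algorithm 1 on the resulting plans gives latency at most $(1+\varepsilon)\mathrm{OPT}_K$. ∎

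## E Below the Threshold

### E.1 Proof of Theorem 2

**Parameters.** Form a list of tests. It opens with the singletons $\{(v,q)\},\{(v,q-1)\},\dots,\{(v,1)\}$ for each $v$ in turn. It continues with $nq$ *sweeps*, each listing $E_1,\dots,E_m$. Its length is $m'=nq(m+1)$. Assign the $k$-th entry to *step* $8qk$, and set

$$J=8q(m'+1),\qquad R=128nq(J+4)+1.$$

Let $d$ be the power of two with $32q\le Z/d<64q$, and let $P=Z+6d$. Both $J$ and $R$ are polynomial in $S$. For large enough $\kappa$, we have $d>3nR$, and $d$ divides $Z$ and $P$.

For each variable $v$, choose $\phi_v:\{0,\dots,J+1\}\to\{0,\dots,8q\}$ with two properties. Consecutive values differ by at most $1$, and $\phi_v(j)=8\ell$ whenever the test at step $j$ contains $(v,\ell)$. This is possible because tests are $8q$ steps apart and each mentions $v$ at most once.

There is a *main item* $i=(g,v)$ for each copy $g\in\{0,\dots,R-1\}$ and each variable $v$. Define

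$$o_i=3ng+v,\qquad y_i(j,\ell)=(j+1)P+\big(8\ell-\phi_v(j)\big)d+o_i.$$

Number the main items by $k_i\in\{0,\dots,nR-1\}$, and put

$$\beta=\lfloor d/(nR)\rfloor,\qquad e_i=(J+2)P+8qd+k_i\beta.$$

**The trace.** Main item $i=(g,v)$ has the following requests.

- *Relay* $(j,\ell)$ is at time $y_i(j,\ell)$. It is present for $1\le j\le J$ and $0\le\ell\le q$, and also for the pairs $(0,q)$ and $(J+1,0)$.
- *Gate* $(j,\ell)$ is present if the test at step $j$ contains $(v,\ell)$. Its time is $y_i(j,\ell)+Z+n=(j+1)P+Z+o_i+n$.
- The *collector* is at time $e_i$.
- The *burst* occupies the $\beta$ slots starting at $e_i+Z$.

A *filler* is a new item requested only once. Place fillers in slots $1,\dots,n$, and at $(j+1)P+o_i+2n$ for every test step $j$ and main item $i$. All other slots are idle. The trace ends with the last burst, so $T\le2(J+4)Z$.

No two requests collide. Modulo $d$, relays, gates and non-initial fillers have residues $o_i$, $o_i+n$ and $o_i+2n$, which are distinct across items and kinds. One item's relays occur in lexicographic order and are at least $8d$ apart, since $P-8qd-d\ge8d$. Gates with equal residues belong to different steps and so have different times, and the same holds for fillers. All these requests fall after slot $n$ and before every collector. The collectors are distinct, and they precede the pairwise disjoint bursts.

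**Successor rules.** By the *arrival* of a request we mean its time plus $Z$. Fix a main item and consider only its requests.

**(R1)** *Suppose relays $(j,\ell)$ and $(j+1,\ell)$ are present. The second comes between $5d$ and $7d$ slots after the arrival of the first. From that arrival until the second relay, the only request is gate $(j,\ell)$, if present.*

The distance is $6d-(\phi_v(j+1)-\phi_v(j))d$. Since relays are at least $8d$ apart, no other relay intervenes. It follows that the first relay after any gate $(j',\ell')$ is $(j'+1,\ell')$, so no other gate intervenes either.

**(R2)** *The first request at or after the arrival of gate $(j,\ell)$ is relay $(j+2,\ell-1)$, at least $d$ slots later.*

The distance is $4d-n-(\phi_v(j+2)-\phi_v(j))d\in[d,6d]$, so no relay intervenes. An intervening gate would have to be $(j+1,\ell-1)$, but step $j+1$ has no test.

**(R3)** *For $\ell\ge1$, the first request at or after the arrival of relay $(J,\ell)$ is the collector.*

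By (R1), this arrival is later than the last relay $(J+1,0)$. It is also at most $(J+1)P+8qd+o_i+Z<e_i$.

**(R4)** *The arrival of relay $(J+1,0)$ comes after the collector and at least $d$ slots before the burst.*

Indeed, $e_i-y_i(J+1,0)\in[7d,17qd]$, and $17qd<Z$.

**Completeness.** Let $\lambda$ have load at most $K$ on every $E_k$. Its load on each singleton is also at most $K$. Fill the cache with the first $K$ fillers.

Whenever the test at step $j$ contains $(v,\lambda(v))$, admit each item $(g,v)$ at the arrival of its relay $(j,\lambda(v))$, replacing a filler. Measured from time $(j+1)P+Z+3ng$, copy $g$ has its admissions in $[1,n]$, its gates in $[n+1,2n]$, and $n$ filler arrivals in $[2n+1,3n]$. Use these fillers to replace the admitted main items. At most $K$ main items are cached at once, and all leave before the next copy begins. Reject all other arrivals, except those of collectors.

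By (R1) and (R2), item $(g,v)$ misses the opening gates with labels $q,\dots,\lambda(v)+1$. From then on its fetches start at the relays $(j,\lambda(v))$, and it hits every gate with label $\lambda(v)$. So the arrivals used above do occur.

By (R3), each collector is a miss. Its fetch arrives in the first slot of the burst. Admit it, replacing a filler or an item whose burst has ended. This schedule is replacement-only and hits every burst request. There are only $S^{O(1)}$ other requests, so its latency is at most $S^\kappa Z$.

**Soundness.** Consider any schedule of capacity $K<\mathrm{val}$. Call a main item *transient* if it is never cached for $d$ consecutive slots. The number of non-transient items is at most

$$KT/d\le128nq(J+4)<R.$$

Hence some copy $g$ consists entirely of transient items. Fix this copy.

For a transient item, any request at least $d$ slots after its latest arrival cannot be a hit. Its first request, relay $(0,q)$, is a miss. By (R1) and (R2), after a miss on relay $(j,\ell)$ with $j<J$, exactly one of the following occurs.

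1. There is no gate $(j,\ell)$, and the next miss is relay $(j+1,\ell)$.
2. The item is cached from its arrival through gate $(j,\ell)$, and the next miss is relay $(j+1,\ell)$.
3. The gate is a miss, and the following miss is relay $(j+2,\ell-1)$.

Say the item is *on track $\ell$ at step $j$* if relay $(j,\ell)$ is a miss. It is on exactly one track at each test step and at step $J$. Its track never rises, and it falls by one at each missed gate.

Suppose no item of the copy reaches track $0$. Then the copy misses at most $n(q-1)<nq$ gates, so some sweep has no missed gate. The tracks during that sweep form a labeling $\lambda:[n]\to[q]$. Some test in the sweep, at step $j$ say, has load greater than $K$. Every contributing item is in case 2, so all of them are cached in slot $(j+1)P+Z+3ng+n$. This exceeds the capacity.

Therefore some transient item reaches track $0$, which has no gates. By (R1), it goes on to miss relay $(J+1,0)$. By (R4), the first request of its burst is then a miss. The burst costs

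$$\sum_{u=0}^{\beta-1}(Z-u)\ge\frac{\beta Z}2\ge\frac{Z^2}{256\,qnR}\ge\frac{Z^2}{S^\kappa}$$

for large enough $\kappa$. ∎

### E.2 Hard Load Systems

In both lemmas, $\nu\ge2$ is the size of a given 3SAT formula and $C\ge1$ is a universal constant. The constructed system has at least $K$ variables. The running time is polynomial in the stated size bound.

**Lemma 1.** *For integers $K\ge2$ and $1\le L\le K/2$, one can construct a load system of size at most $\nu^CK^42^L$. If the formula is satisfiable, then $\mathrm{val}\le K$. Otherwise $\mathrm{val}\ge K-1+\sqrt{KL}/56$.*

*Proof.* We use Guruswami's theorem [10], as stated in [19, Theorem 3.1]. The formula reduces in polynomial time to a family of four-element sets with the following property. If the formula is satisfiable, some labeling by $\{1,2\}$ splits every set two against two. Otherwise every labeling leaves at least $1/13$ of the sets unbalanced.

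Take $h=\lfloor K/2\rfloor$ disjoint copies of the ground set as variables. Partition the copies into $L$ groups, each of size at most $2h/L$. Let $\Xi$ be a four-wise independent sample space of unbiased signs in $\{\pm1\}^h$, of size at most $(2h)^4$. The standard construction evaluates polynomials of degree at most three over a field of characteristic two. Let $\Sigma$ consist of all vectors obtained from $\Xi$ by negating any collection of groups.

Create one test for each four-element set $D$ and each $\sigma\in\Sigma$. In copy $g$, it contains the elements of $D$ with label $1$ if $\sigma_g=1$, and with label $2$ otherwise. Given a labeling, let $z_g$ be the number of elements of $D$ labeled $1$ in copy $g$, minus two. The load of the test is

$$2h+\sum_g\sigma_gz_g.$$

In the satisfiable case we can make every $z_g$ zero, so $\mathrm{val}\le2h\le K$.

In the unsatisfiable case, fix any labeling. By averaging, some $D$ has $z_g\ne0$ in at least $h/13$ copies. Suppose $k_b$ of these lie in group $b$. For uniform $\xi\in\Xi$, let $V_b=\sum_{g\in b}\xi_gz_g$. Four-wise independence gives $\mathbb EV_b^2\ge k_b$ and $\mathbb EV_b^4\le3(\mathbb EV_b^2)^2$. Hölder's inequality then gives $\mathbb E|V_b|\ge\sqrt{k_b/3}$. Since $k_b\le2h/L$,

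$$\max_{\sigma\in\Sigma}\sum_g\sigma_gz_g\ \ge\ \sum_b\mathbb E|V_b|\ \ge\ \frac{\sum_bk_b}{\sqrt{6h/L}}\ \ge\ \frac1{13}\sqrt{\frac{hL}6}.$$

The claim follows from $h\ge K/3$ and $2h\ge K-1$. ∎

**Lemma 2.** *For integers $K\ge1$ and $B\ge2$, one can construct a load system of size at most $\nu^{C\ln B}B^{CKB}$. If the formula is satisfiable, then $\mathrm{val}\le K$. Otherwise $\mathrm{val}\ge KB/2$.*

*Proof.* We use the PCP theorem with parallel repetition [12, 13]; see [14, Theorem 2.7]. In time $\nu^{O(\log B)}$, the formula reduces to a biregular bipartite graph with a map $\pi_{uw}$ from left labels to right labels on each edge $uw$. Degrees and alphabet sizes are $B^{O(1)}$. An edge is satisfied if $\pi_{uw}$ sends the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies a $1/(2B)$ fraction.

Our variables are $K$ disjoint copies of the left vertices. A *spread* at a right vertex $w$ is a set of at most $B$ pairs $(u,\ell)$ in which the $u$ are distinct neighbors of $w$ and the values $\pi_{uw}(\ell)$ are distinct. A test chooses $w$ and one possibly empty spread at $w$ in each copy. There are $B^{O(KB)}$ tests for each $w$.

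Under a labeling that satisfies all edges, the neighbors of $w$ project to one value. Each spread then contributes at most $1$, so $\mathrm{val}\le K$.

In the unsatisfiable case, fix any labeling of the variables. Call $w$ *rich* in a copy if its neighbors there project to at least $B$ values. In each copy, at least half of the right vertices are rich. Otherwise, giving each right vertex its most common projection would satisfy more than a $1/(2B)$ fraction of the edges. Hence some $w$ is rich in at least $K/2$ copies. In each of these, choose a spread of $B$ pairs that agree with the labeling. The resulting test has load at least $KB/2$. ∎

### E.3 Proof of Theorem 3

Put $\eta=\varepsilon/(3\kappa)$ and $\delta=\eta/10$. By Theorem 2, it suffices to construct a system of size at most $Z^\eta$, with at least $K$ variables, such that $\mathrm{val}\le K$ for satisfiable formulas and $\mathrm{val}>K+a$ otherwise. In the latter case $K+a<n$ holds automatically.

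We may assume $\nu$ is large. Choose a power of two $Z=\nu^{\Theta(\log\log\nu)}$ with $\nu^{C\ln\ln Z}\le Z^\delta$, and let $K=K(Z)$. Let $B\ge1$ be the largest integer with $CKB\ln B\le\delta\ln Z$.

**Case $B\ge4$.** Since $B\le\ln Z$, Lemma 2 gives a system of size at most $Z^{2\delta}$. Maximality of $B$ gives $KB\ln(1+B)\ge\frac\delta{2C}\ln Z$. By Eq. (2), $KB\ge\frac{\delta}{2C}\Lambda(K,Z)$. For unsatisfiable formulas,

$$\mathrm{val}\ge KB/2\ge K+KB/4>K+c\Lambda(K,Z)$$

whenever $c<\delta/(8C)$.

**Case $B\le3$.** Now $K\ge\theta\ln Z$, where $\theta=\delta/(6C)$. Apply Lemma 1 with $L=\lfloor\frac\theta2\ln Z\rfloor$. The system has size at most $Z^{6\delta}$. Eq. (2) and the inequality $\ln(1+u)\ge u/(1+u)$ give

$$\Lambda(K,Z)\le(1+\theta^{-1/2})\sqrt{K\ln Z}.$$

Hence $\sqrt{KL}/56-1>c\Lambda(K,Z)$ for a small enough $c=c(\varepsilon)$ and all large $Z$.

The reduction takes time $\nu^{O(\log\log\nu)}$, which proves the first statement. If $K\ge\ln Z$, only the second case occurs. It requires only $\nu^C\le Z^\delta$, so $Z$ can be polynomial in $\nu$. For constants $K$ and $a$, apply Lemma 2 with $B=4(a+1)$. Then $KB/2>K+a$, and $Z$ can again be polynomial in $\nu$. ∎

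### E.4 Proof of Proposition 3

Introduce $Q$ *pinned* items. A *refresh* requests each pinned item $Z$ times in a row and then has $Z$ idle slots. Begin with a refresh. Follow it with $k$ repetitions of the trace from Theorem 2 on disjoint items, each followed by a refresh. Finally, fill every idle slot with one additional *background* item.

If $\mathrm{val}\le K$, keep the pinned items and the background item from their first arrivals. This costs at most $(Q+1)Z^2\le kZ$. Serve each repetition in the other $K$ slots as in Appendix E.1, treating items left from the previous repetition as fillers. The total is at most $2kS^\kappa Z$.

If $\mathrm{val}>K$, consider a schedule with capacity $K+Q$ and any one repetition. No pinned item is pending or arrives during it. If a pinned item is uncached at any point in the repetition, it misses in the next refresh, at cost $Z(Z+1)/2\ge Z^2/S^\kappa$. Otherwise the repetition is served with at most $K$ slots and costs at least $Z^2/S^\kappa$ by Theorem 2. These charges are disjoint across the $k$ repetitions. ∎

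## F Limitations and Scope

**Range of tightness.** The bounds match for $K\le Z^\delta$, up to constants depending on $\varepsilon$. For larger $K$ polynomial in $Z$, we show only that the spare capacity needed lies between $Z^{\Omega(1)}$ and $Z$. For $K<\ln Z$, the matching lower bound uses an assumption stronger than $\mathrm P\ne\mathrm{NP}$. All hardness results treat $Z$ as part of the input.

**Eviction rule.** Propositions 1 and 2 and all lower bounds hold for replacement-only schedules. Algorithm 1 may evict an item without admitting another. Whether replacement-only schedules can be near-optimal with $O(\Lambda(K,Z))$ spare slots is left open.

**Offline information.** The algorithms see the whole trace. The results determine which latency benchmarks can be computed and realized efficiently, and they do not give an online regret bound.
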